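# Duality and randomization, one constraint at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_0,\dots,f_m$ be continuous on $R^n$, and associate with

$$\mathrm P\mapsto \inf_x\{f_0(x)\mid f_i(x)\le b_i,\ i=1,\dots,m\}$$

its Lagrangian dual D and its relaxation PP over probability measures. Lasserre proved that $\max\mathrm D=\inf\mathrm{PP}$ if each constraint is strict at some feasible point and the Lagrangian is bounded below for some nonnegative multipliers. We prove this theorem, under the same hypotheses, by a short induction in which each multiplier is an explicit infimum. The proof uses no separation theorem, no compactness and no other duality theorem.

**Contents**

1 Introduction
2 The gap between D and PP
 2.1 The duality theorem
 2.2 The convex case
 2.3 Optimal randomized solutions
3 The homogeneous case
References
A Proof of Theorem 1
B Proof of Theorem 5

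## 1 Introduction

Given continuous functions $f_i:R^n\to R$, $i=0,\dots,m$, write $g_i:=f_i-b_i$ for $i\ge1$. The nonlinear program

$$\mathrm P\mapsto \inf_x\{f_0(x)\mid g_i(x)\le 0,\ i=1,\dots,m\}$$

has the dual

$$\mathrm D\mapsto\sup_{\lambda\ge0}\inf_x L(x,\lambda),\qquad L(x,\lambda):=f_0(x)+\sum_{i=1}^m\lambda_ig_i(x).$$

Without convexity the two values may differ. The main theorem of Lasserre [6, Theorem 1] says what D computes instead. Under Assumption A and Condition B below, D is solvable, and its value is that of the problem PP in which $x$ is random and the cost and constraints are averaged. The link between dualization and convexification is older (see e.g. Magnanti, Shapiro and Wagner [8]).

The proof in [6] exhausts $R^n$ by compact sets. It treats each truncated problem by weak* compactness and a duality theorem of Anderson and Nash [1], and then passes to the limit along a subsequence of multipliers.

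The shortest earlier route that we know is the textbook one (see Luenberger [7, §8.3], and [4], [10] for its use with randomized problems). One forms a convex set in $R^{m+1}$ from the averaged costs and constraints, applies a separation theorem, and checks the signs of the normal vector. One then excludes a vertical hyperplane by means of a strictly feasible measure, which here comes from averaging the points of Assumption A, and normalizes.

The purpose of this note is to replace all of these steps by one observation: *a measure that exceeds a constraint by $t$ is repaired by adding $t$ times a measure with one unit of slack*. The infimal cost of a unit of slack is therefore a multiplier for that constraint, and the constraints can be priced one after another. Assumption A supplies slack for one constraint at a time, which is just what this procedure needs. The proof uses only the integration of an inequality, finite sums, and infima of sets of real numbers. It also gives a formula for an optimal multiplier.

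The ingredients are classical. Choosing one coefficient as an infimum is the device of the one-dimensional extension step in the theorems of Hahn–Banach and M. Riesz [9]. Induction on the number of inequalities appears in Kneser's proof of the minimax theorem [5] and in Bartl's proof of Farkas' lemma [2]. The closest work is that of Basu, Martin and Ryan [3], who obtain semi-infinite duality and Slater's theorem without separation by extending Fourier–Motzkin elimination. Our repair step is a Fourier–Motzkin combination. However, by working on nested cones of measures we need no projected systems, no classification of variables and no back substitution. The contribution is this arrangement of the argument, and none of the cited results is used in it.

Section 2 states the theorem and draws some known consequences. Section 3 shows that the infimum in PP need not be attained, even for quadratic forms.

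## 2 The gap between D and PP

Let $X:=R^n$, let $m\ge1$, and let $S$ be the feasible set of P. The hypotheses are those of [6].

**Assumption A:** *For each $k=1,\dots,m$ there is a point $x_k\in S$ with $g_k(x_k)<0$.*

**Condition B:** *$\inf_x L(x,\lambda)>-\infty$ for some $\lambda\ge0$.*

### 2.1 The duality theorem

Write $\langle h,\mu\rangle:=\int h\,d\mu$. The randomized problem is

$$\mathrm{PP}\mapsto\inf_\mu\{\langle f_0,\mu\rangle\mid \langle g_i,\mu\rangle\le0,\ i=1,\dots,m\},$$

where $\mu$ ranges over the Borel probability measures on $X$ for which all the $f_i$ are integrable.

Let $K$ be the cone of finite sums $\sum_j a_j\delta_{y_j}$ of Dirac measures with $a_j\ge0$. The total mass is not prescribed. Set

$$K_k:=\{\mu\in K\mid\langle g_i,\mu\rangle\le0\ \text{ for all } i>k\},\qquad k=0,\dots,m,$$

and

$$v:=\inf\{\langle f_0,\mu\rangle\mid\mu\in K_0,\ \mu(X)=1\}.$$

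Thus $v$ is the value of PP restricted to finitely supported measures.

**Theorem 1** *Under Assumption A and Condition B, $v$ is finite and*

$$\sup\mathrm D=\max\mathrm D=\inf\mathrm{PP}=v. \tag{1}$$

*An optimal solution $\lambda^*$ of D is obtained by setting $h_0:=f_0-v$ and, for $k=1,\dots,m$,*

$$\lambda_k^*:=\inf\{\langle h_{k-1},\nu\rangle\mid\nu\in K_k,\ \langle g_k,\nu\rangle=-1\},\qquad h_k:=h_{k-1}+\lambda_k^*g_k. \tag{2}$$

The first two equalities in (1) are Theorem 1 of [6]. The complete proof is in Appendix A.

**Remark 2** (a) The proof uses continuity only to make the $f_i$ measurable. It uses Condition B only to obtain $v>-\infty$.

(b) The value of PP is unchanged if one admits measures whose integrals exist only in the extended sense. Indeed, let $\lambda\ge0$ and $L(\cdot,\lambda)\ge\gamma\in R$. For such a feasible $\mu$, the positive parts of the $g_i$ are integrable. Hence $f_0\ge\gamma-\sum_i\lambda_ig_i$ still gives $\langle f_0,\mu\rangle\ge\gamma$.

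(c) The vector $\lambda^*$ is the lexicographically largest optimal solution of D. Indeed, let $\lambda$ be optimal with $\lambda_i=\lambda_i^*$ for $i<k$. Then $h_{k-1}+\sum_{i\ge k}\lambda_ig_i\ge0$ on $X$. Integrating against any $\nu$ allowed in (2) gives $\lambda_k\le\langle h_{k-1},\nu\rangle$, so $\lambda_k\le\lambda_k^*$.

### 2.2 The convex case

Since $v$ involves only finite sums, Slater's theorem follows from the definition of convexity.

**Corollary 3** *If all the $f_i$ are convex, Assumption A holds and $\inf\mathrm P>-\infty$, then $\max\mathrm D=\inf\mathrm P$.*

**Proof:** If $\sum_ja_j\delta_{y_j}$ is feasible for PP, then $\sum_ja_jy_j$ is feasible for P and costs no more. Conversely, each $x\in S$ gives the feasible measure $\delta_x$. Hence $v=\inf\mathrm P>-\infty$, and Theorem 1 applies by Remark 2(a). ♠

### 2.3 Optimal randomized solutions

Let $X(\lambda)$ denote the set of global minimizers of $L(\cdot,\lambda)$. The next statement recovers the optimality conditions in Theorem 3(a) and Corollary 4 of [6], by the usual complementary slackness argument.

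**Corollary 4** *Suppose that Assumption A and Condition B hold, and let $\lambda$ be optimal for D. A feasible measure $\mu$ is optimal for PP if and only if*

$$\mu(X(\lambda))=1\quad\text{and}\quad\lambda_i\langle g_i,\mu\rangle=0,\quad i=1,\dots,m.$$

*In particular, P is solvable with $\min\mathrm P=\max\mathrm D$ if and only if some $x\in S\cap X(\lambda)$ satisfies $\lambda_ig_i(x)=0$ for all $i$.*

**Proof:** By Theorem 1, $\inf_xL(x,\lambda)=v=\inf\mathrm{PP}$. In the identity

$$\langle f_0,\mu\rangle-v=\langle L(\cdot,\lambda)-v,\mu\rangle+\sum_{i=1}^m\lambda_i\langle -g_i,\mu\rangle,$$

the first integrand on the right and every term of the sum are nonnegative. So the left side vanishes exactly under the stated conditions. For the last assertion, take $\mu=\delta_x$ and use $\inf\mathrm P\ge v$. ♠

The equality $\inf\mathrm{PP}=v$ also gives an elementary proof of the existence result [6, Theorem 2].

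**Theorem 5** *Suppose that Assumption A and Condition B hold, and that for some $\ell\in\{0,\dots,m\}$ and $M>0$:*

*(a) the sublevel sets of $f_\ell$ are compact;*

*(b) $|f_i(x)|/(M+f_\ell(x))\to0$ as $|x|\to\infty$, for every $i\ne\ell$.*

*Then PP has an optimal solution supported on at most $m+1$ points.*

The proof is in Appendix B.

## 3 The homogeneous case

Suppose that the $f_i$ are homogeneous polynomials of a common degree $p\ge1$. The infimum of $f_0+\sum_i\lambda_if_i$ is then either $0$ or $-\infty$. Under Assumption A and Condition B, Theorem 1 therefore reads

$$\inf\mathrm{PP}=\max_{\lambda\ge0}\Big\{-\sum_{i=1}^m\lambda_ib_i\ \Big|\ f_0+\sum_{i=1}^m\lambda_if_i\ge0\text{ on }X\Big\},$$

which is the form of the dual given in [6, Theorem 6]. That theorem also asserts that PP is solvable. This further assertion needs an additional hypothesis, as the problem

$$\mathrm P\mapsto\inf_{(y,z)\in R^2}\{y^2\mid -yz\le-1\}$$

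shows. Assumption A holds at $(2,1)$, and Condition B holds with $\lambda=0$. The feasible points $(\epsilon,1/\epsilon)$ give $\inf\mathrm{PP}=0$. But a measure of cost $0$ is concentrated on $\{y=0\}$, so it has $\int yz\,d\mu=0$ and is infeasible. Thus $\inf\mathrm{PP}$ cannot be replaced by $\min\mathrm{PP}$ in (1), even for quadratic forms.

## References

[1] E.J. Anderson and P. Nash. *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

[2] D. Bartl. A very short algebraic proof of the Farkas Lemma, *Math. Methods Oper. Res. 75*, pp. 101–104, 2012.

[3] A. Basu, K. Martin and C.T. Ryan. Projection: a unified approach to semi-infinite linear programs and duality in convex programming, *Math. Oper. Res. 40*, pp. 146–170, 2015. arXiv:1304.3030.

[4] D. Kalogerias and S. Pougkakiotis. Strong duality in risk-constrained nonconvex functional programming, arXiv:2206.11948.

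[5] H. Kneser. Sur un théorème fondamental de la théorie des jeux, *C. R. Acad. Sci. Paris 234*, pp. 2418–2420, 1952.

[6] J.B. Lasserre. Duality and randomization in nonlinear programming, *ANZIAM J. 42 (E)*, pp. E27–E68, 2001.

[7] D.G. Luenberger. *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[8] T.L. Magnanti, J.F. Shapiro and M.H. Wagner. Generalized linear programming solves the dual, *Management Sci. 22*, pp. 1195–1203, 1976.

[9] M. Riesz. Sur le problème des moments. Troisième note, *Ark. Mat. Astr. Fys. 17*, no. 16, 1923.

[10] C. Shen, F. Kübler, Y. Yang and Z. Zhou. A Lagrangian approach to optimal randomization, arXiv:2504.15997.

## A Proof of Theorem 1

(i) *Weak duality.* If $\lambda\ge0$ and $\mu$ is feasible for PP, then $\inf_xL(x,\lambda)\le\langle L(\cdot,\lambda),\mu\rangle\le\langle f_0,\mu\rangle$. With Condition B and the feasibility of $\delta_{x_1}$, this gives

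$$-\infty<\sup\mathrm D\le\inf\mathrm{PP}\le v\le f_0(x_1). \tag{3}$$

(ii) *The multipliers.* We prove by induction on $k$ that

$$\langle h_k,\mu\rangle\ge0\qquad\text{for all }\mu\in K_k. \tag{4}$$

For $k=0$, this is the definition of $v$, after dividing a nonzero $\mu$ by its mass.

Assume (4) for $k-1$, and let $N:=\{\nu\in K_k\mid\langle g_k,\nu\rangle=-1\}$. By Assumption A, $N$ contains $\delta_{x_k}/|g_k(x_k)|$. Since also $N\subset K_{k-1}$, the number $\lambda_k^*=\inf_{\nu\in N}\langle h_{k-1},\nu\rangle$ is finite and nonnegative. Now take $\mu\in K_k$ and put $t:=\langle g_k,\mu\rangle$.

- If $t<0$, then $\mu/|t|\in N$, so $\langle h_{k-1},\mu\rangle\ge|t|\lambda_k^*$.
- If $t\ge0$, then $\mu+t\nu\in K_{k-1}$ for every $\nu\in N$, because $\langle g_k,\mu+t\nu\rangle=0$. Hence $\langle h_{k-1},\mu\rangle+t\langle h_{k-1},\nu\rangle\ge0$, and we take the infimum over $\nu\in N$.

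In both cases $\langle h_k,\mu\rangle=\langle h_{k-1},\mu\rangle+t\lambda_k^*\ge0$, which proves (4).

Finally, $K_m=K$ contains every $\delta_x$. So (4) gives $L(x,\lambda^*)-v=h_m(x)\ge0$ for all $x$. Together with (3), this proves (1) and the optimality of $\lambda^*$. ♠

## B Proof of Theorem 5

(i) We first apply Carathéodory's reduction. Let $\sum_ja_j\delta_{y_j}$ be feasible for PP, with more than $m+1$ atoms and all $a_j>0$. The $m+1$ equations

$$\sum_jc_j=0,\qquad\sum_jc_jg_i(y_j)=0,\quad i=1,\dots,m,$$

have a nonzero solution $c$. Choose its sign so that $\sum_jc_jf_0(y_j)\le0$. Some $c_j$ is negative, so we may replace $a$ by $a+sc$ with $s:=\min_{c_j<0}a_j/|c_j|$. This removes an atom, preserves feasibility and does not raise the cost.

Repeating this step and using Theorem 1, we obtain feasible measures

$$\mu_r=\sum_{j=0}^ma_{jr}\delta_{y_{jr}}\quad\text{with}\quad\langle f_0,\mu_r\rangle\to v=\inf\mathrm{PP},$$

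where zero weights are allowed.

(ii) Pass to a subsequence along which $a_{jr}\to a_j$ for all $j$, and such that, for some index set $J$, $y_{jr}\to y_j$ when $j\in J$ and $|y_{jr}|\to\infty$ when $j\notin J$.

By (a), $f_\ell$ is bounded below and tends to $+\infty$ at infinity. Enlarge $M$ so that $w:=M+f_\ell\ge1$; this preserves (b). The sequence $\langle w,\mu_r\rangle$ is bounded, by feasibility if $\ell\ge1$ and by convergence of the costs if $\ell=0$. Hence each sequence $a_{jr}w(y_{jr})$ is bounded. For $j\notin J$ it follows that

$$a_{jr}\to0,\qquad a_{jr}f_i(y_{jr})\to0\ \ (i\ne\ell),\qquad a_{jr}f_\ell(y_{jr})\ge0\ \text{ for large }r.$$

Therefore $\mu:=\sum_{j\in J}a_j\delta_{y_j}$ is a probability measure. By continuity, $\langle f_i,\mu\rangle\le\liminf_r\langle f_i,\mu_r\rangle$ for $i=0,\dots,m$. So $\mu$ is feasible with cost at most $\inf\mathrm{PP}$, and is therefore optimal. ♠
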